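# Approximating the maximum stable set problem with weights on vertex-subsets in perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum stable set problem with weights on vertex-subsets, a stable set earns the weight of each prescribed subset that it meets. On perfect graphs the problem is polynomial when the subsets are singletons, but for arbitrary subsets the best approximation ratio known to us is about $\sqrt n$, where $n$ is the number of vertices. We prove that, for every fixed $\varepsilon>0$, it has a deterministic polynomial-time $n^\varepsilon$-approximation on perfect graphs. The algorithm is combinatorial and applies to every nonnegative monotone submodular objective. For the same graphs we construct a polynomial-size linear relaxation of the problem with gap at most $n^\varepsilon$. Both results follow from a new decomposition theorem for perfect graphs.

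*Keywords:* Stable set, Perfect graphs, Submodular maximization, Extended formulations

## 1. Introduction

This work studies how much harder the stable set problem becomes when its weights are placed on sets of vertices. Let $G=(V,E)$ be a graph with $n$ vertices, and let $\mathcal S$ be a nonempty family of nonempty subsets of $V$, called *structures*, with weights $w_S\ge0$. The *maximum stable set problem with weights on vertex-subsets* (STABws) asks for a stable set $I$ maximizing $\sum\{w_S:S\cap I\ne\emptyset\}$.

STABws is the pricing problem for the set covering formulation of vertex coloring once subgraph cuts have been added [15]. Campêlo, Campos, Corrêa, Delle Donne, Marenco and Mydlarz [4] studied its polytope $P(G,\mathcal S)$. They observed that combinatorial stable set algorithms do not obviously carry over, and they asked for a better understanding of the relation between $P(G,\mathcal S)$ and the stable set polytope $STAB(G)$.

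Perfect graphs are a natural setting for both questions. Their weighted stable set problem is polynomial [13], so any difficulty is caused by the structures. Knowing $STAB(G)$ does not remove this difficulty. Take a complete multipartite graph with $\sqrt n$ parts of size $\sqrt n$, and make each part a structure of weight one. The optimum is 1, while the natural relaxation has value $\sqrt n$ even with all facets of $STAB(G)$ added.

The objective of STABws is monotone and submodular, and several results for such objectives apply.

- For arbitrary perfect graphs, combining [13] with the sketch of Goemans, Harvey, Iwata and Mirrokni [12] gives the ratio $O(\sqrt n\log n)$. We know of no published ratio with a smaller exponent.
- Chordal graphs admit a constant ratio; see Chekuri and Quanrud [7].
- In a cocomparability graph the stable sets are the paths of an acyclic digraph. Chekuri and Pál [6] obtain the ratio $O(\log n)$ for paths in quasi-polynomial time. A recent algorithm of Rohwedder and Zenklusen obtains $O(n^\varepsilon)$ in polynomial time; see [8, Theorem 17].

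We obtain this last guarantee for all perfect graphs. For every fixed $\varepsilon>0$, Theorem 3 gives a deterministic polynomial-time $n^\varepsilon$-approximation for maximizing a nonnegative monotone submodular function over the stable sets of a perfect graph. Theorem 4 gives a linear relaxation of STABws on perfect graphs with polynomial size and gap at most $n^\varepsilon$. In both results the degree of the polynomial is $2^{O(\varepsilon^{-11})}$. Known hardness results exclude a constant ratio under a standard assumption (see Section 6).

The main tool is Theorem 2. It states that a perfect graph with an edge either has two linear-size sets that are complete to each other, or can be partitioned into pieces of a simple form. Each piece is obtained from the line graph of a bipartite graph, or from its complement, by substituting small graphs for the vertices. These graphs are small enough to pay for keeping only one piece.

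The closest structural result we know is due to Scott, Seymour and Spirkl [19]: a perfect graph has two sets of size $n^{1-o(1)}$ that are complete or anticomplete to each other. Linear size is impossible, by a construction of Fox [11]. One such pair does not suffice here, since branching on a sublinear complete pair is too slow and passing to an anticomplete pair discards too much.

The rest of the paper proceeds as follows. Section 2 recalls the formulation of STABws and introduces the pieces, which we call grids. Section 3 finds large grids in graphs with no odd hole, and Section 4 proves the decomposition theorem. Section 5 derives the algorithm and the relaxation. Section 6 discusses what remains open.

## 2. Integer programming formulation and grids

The formulation in [4] maximizes $\sum_S w_Sy_S$ over the binary vectors $(x,y)$ satisfying
$$x_u+x_v\le1\quad(uv\in E),\qquad\qquad y_S\le\sum_{v\in S}x_v\quad(S\in\mathcal S).$$
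The convex hull of these vectors is $P(G,\mathcal S)$. For $U\subseteq V$, let $\Pi(U)$ be the set of $y\in\mathbb R_+^{\mathcal S}$ for which some random stable set $J\subseteq U$ satisfies $\Pr(J\cap S\ne\emptyset)\ge y_S$ for all $S$. Then $\Pi(V)$ is the projection of $P(G,\mathcal S)$ onto the $y$-variables.

An *objective* is a monotone submodular function $f:2^V\to\mathbb R_+$ given by a value oracle. Subtracting a constant, we assume $f(\emptyset)=0$. For $T\subseteq V$, the function $f_T(A)=f(T\cup A)-f(T)$ is again an objective. For $\rho\ge1$, a *$\rho$-approximation for $U$* is a procedure that, given an objective $f$, returns a stable set $J\subseteq U$ with $\rho f(J)\ge f(I)$ for every stable set $I\subseteq U$.

Two disjoint sets are *complete* if all edges between them are present, and *anticomplete* if none is. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. An *odd hole* is an induced cycle of odd length at least five. The only property of perfect graphs that we use is that neither they nor their complements have odd holes.

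**Definition 1.** A *grid* is a family $\mathcal W$ of disjoint nonempty vertex sets, called *bags*, each assigned a *row* and a *column*, such that

- no two bags have both the same row and the same column, and
- two bags are complete if they share a row or a column, and anticomplete otherwise.

A *line* is the family of bags in one row or one column. We write $V(\mathcal W)$ for the union of the bags. A *co-grid* of $G$ is a grid of the complement of $G$.

Pairwise anticomplete nonempty sets form a grid. More generally, grids on pairwise anticomplete sets can be merged into one grid by keeping their rows and columns distinct. A stable set meets at most one bag in each line of a grid.

The next two lemmas show that passing from the bags to the whole grid costs a constant factor. The first adapts the one-pass algorithm of Chakrabarti and Kale [5].

**Lemma 1.** *If every bag of a grid $\mathcal W$ has a $\rho$-approximation, then $V(\mathcal W)$ has a $10\rho$-approximation. It calls the procedure of each bag once, on an objective of the form $f_T$, and otherwise takes polynomial time.*

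**Proof.** Start with $T=\emptyset$ and an empty family $\mathcal M$, and scan the bags. At bag $X$, call its procedure on $f_T$ to obtain $J_X$, and put $g_X=f_T(J_X)$. Suppose $g_X$ is at least twice the total $g$-value of the members of $\mathcal M$ that share a line with $X$. Then *accept* $X$: replace those members by $X$, and add $J_X$ to $T$. At the end, return the stable set $J=\bigcup_{X\in\mathcal M}J_X$.

Submodularity gives $f(J)\ge\sum_{X\in\mathcal M}g_X$. Accepting $X$ increases this sum by at least $g_X/2$ and increases $f(T)$ by $g_X$. Hence the final $T$ satisfies $f(T)\le2f(J)$.

Give each line a price equal to the total $g$-value of its accepted bags. The prices add up to $2f(T)$, and every $g_X$ is at most twice the sum of the prices of the two lines through $X$. The bags meeting a stable set $I\subseteq V(\mathcal W)$ have no line in common, so
$$f(I)\le f(T)+\sum_Xf_T(I\cap X)\le f(T)+\rho\sum_{X:\,X\cap I\ne\emptyset}g_X\le(1+4\rho)f(T)\le10\rho f(J).\qquad\square$$

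Suppose now that a polytope $Q(X)$ with $0\in Q(X)\subseteq\Pi(X)$ is given for each bag $X$. Let $R(\mathcal W)$ be the set of $y\in[0,1]^{\mathcal S}$ for which there are vectors $y^X$ and numbers $z_X\ge0$ with
$$y\le\sum_{X\in\mathcal W}y^X,\qquad y^X\in z_XQ(X)\ \text{ for each bag }X,\qquad\sum_{X\in L}z_X\le1\ \text{ for each line }L.\tag{1}$$
The last constraints are $\alpha$-inequalities in the sense of [4], with bags in place of structures. We round (1) by contention resolution, as in [9].

**Lemma 2.** *$R(\mathcal W)\subseteq16\,\Pi(V(\mathcal W))$.*

**Proof.** Take a solution of (1). Independently for each bag $X$, activate $X$ with probability $z_X/4$. If $X$ is active, draw a stable set $J_X\subseteq X$ that meets each $S$ with probability at least $y^X_S/z_X$. Let $J$ be the union of the sets $J_X$ over the active bags that share no line with another active bag. Then $J$ is stable.

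Fix $S$. Using auxiliary coins, choose independent events $E_X$ with $\sum_X\Pr(E_X)=y_S/4$, where $E_X$ depends only on the choices for $X$ and implies that $X$ is active and $J_X$ meets $S$. Given $E_X$, another of these events occurs with probability at most $1/4$, and another bag in a line through $X$ is active with probability at most $1/2$. So, with probability at least $\Pr(E_X)/4$, the event $E_X$ is the only one that occurs and $J_X\subseteq J$. Summing over $X$ gives $\Pr(J\cap S\ne\emptyset)\ge y_S/16$. □

## 3. A procedure for finding grids in graphs with no odd hole

Call a vertex set *coherent* if it induces a connected subgraph in both $G$ and its complement. Let $\kappa(X)$ be the largest size of a coherent subset of $X$. This number is monotone in $X$, is at least one when $X\ne\emptyset$, and does not change when the graph is complemented. It is used only in the analysis.

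We first pass to vertices that have exactly one neighbor in a suitable set, and then compare the parities of induced paths. Such private neighborhoods were used for posets by Tomon [21]. Parity arguments on breadth-first levels are central in the work of Scott and Seymour [18]; see also [23].

### 3.1. Parity labelings

**Definition 2.** Let each vertex $u$ of a graph $H$ have a label $\ell(u)$. A *link* is an induced path with at least one edge in which no interior vertex has the label of either end. The labeling is a *parity labeling* if

- (P1) for every two distinct labels $a,b$ there is $\pi(a,b)\in\{0,1\}$ such that every link with end labels $a,b$ has length $\pi(a,b)$ modulo 2, and
- (P2) every link of length at least two whose ends have the same label has even length.

A vertex set is *simple* if each of its coherent subsets has only one label, and the set itself either has only one label or lies in the neighborhood of a vertex. A grid is *simple* if all its bags are.

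**Lemma 3.** *Let $H$ have a parity labeling, let $r$ be a label, and let $T=T_0\cup\dots\cup T_s\subseteq V(H)$. Suppose that $T_0$ consists of the vertices of $T$ with label $r$, and that $T_i$ consists of the vertices at distance $i$ from $T_0$ in $H[T]$. Let $X$ be a set that shares no label with $T$ and satisfies*
$$\emptyset\ne F(u):=N(u)\cap T\subseteq T_s\qquad\text{for every }u\in X.$$
*Then $X$ can be partitioned, in polynomial time, into the vertex sets of at most three simple grids.*

**Proof.** Every $t\in T_s$ has a *descent*, that is, a path through $T_s,T_{s-1},\dots,T_0$ with one vertex in each set. A descent is induced, and only its last vertex has label $r$.

*Claim 1: if $u,v\in X$ are adjacent and have different labels, then $F(u)=F(v)$.* Suppose $t\in F(u)\setminus F(v)$. The vertices $v,u$ followed by a descent from $t$ form a link of length $s+2$. The vertex $v$ followed by a descent from $F(v)$ forms a link of length $s+1$. Both have end labels $\ell(v)$ and $r$, contrary to (P1).

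*Claim 2: if $u,v\in X$ have different labels and $F(u)\cap F(v)\ne\emptyset$, then they are adjacent if and only if $\pi(\ell(u),\ell(v))=1$.* If they are adjacent, the edge is a link. Otherwise a common neighbor in $T$ gives a link of length two.

Partition $X$ into *cells* according to the pair $(\ell(u),F(u))$. By Claims 1 and 2, two cells with different labels are complete or anticomplete. Call a cell *active* if it is complete to a cell with a different label.

For the next two claims, let $u$ lie in an active cell and let $u'$ lie in another cell with the same label. Choose a neighbor $v\in X$ of $u$ with a different label. Then $F(v)=F(u)$ and $\pi(\ell(u),\ell(v))=1$. Claim 1 shows that $v$ and $u'$ are nonadjacent, and Claim 2 then gives $F(u)\cap F(u')=\emptyset$.

*Claim 3: if $u$ and $u'$ are adjacent, then $F(u)\cup F(u')$ lies in one component of $H[T]$.* Otherwise some $t\in F(u)$ and $t'\in F(u')$ lie in different components. Their descents, joined by $t,u,u',t'$, form a link of length $2s+3$ whose ends both have label $r$. This contradicts (P2).

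*Claim 4: if $F(u)\cup F(u')$ lies in one component of $H[T]$, then $u$ is adjacent to $u'$ and to every $v'\in X$ with $F(v')=F(u)$ and $\ell(v')\ne\ell(u)$.* Let $M$ be a shortest path from $F(u)$ to $F(u')$ in $H[T]$. Then $v,M,u'$ is a link, so $M$ has odd length. If $u$ and $u'$ were nonadjacent, the link $u,M,u'$ would violate (P2). Also $v'$ is nonadjacent to $u'$ by Claim 1, so $v',M,u'$ is an odd link. Hence $\pi(\ell(v'),\ell(u))=1$, and Claim 2 applies.

Call two distinct active cells *aligned* if they have the same label and the union of their sets $F$ lies in one component of $H[T]$. Together with equality, this is an equivalence relation. By Claims 3 and 4, two active cells with the same label are complete if they are aligned, and anticomplete otherwise. We form three grids.

1. Take the inactive cells and group them by label. The groups are simple and pairwise anticomplete.
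2. Take the active cells that are aligned with another cell. Use them as bags, with the alignment classes as rows and the sets $F$ as columns. By Claim 4, two such cells in one column are complete. By Claims 1 and 3, two that share no line are anticomplete.
3. Take the remaining active cells and group them by $F$. The groups are pairwise anticomplete by Claims 1 and 3, and each lies in the neighborhood of a vertex of $T$.

It remains to check the coherent subsets of a group of the third kind. The cells of the group have distinct labels. An induced four-vertex path through four of these cells would be an odd link with nonadjacent ends, contrary to Claim 2. By Seinsche's theorem [20], a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement. If a set meets at least two cells of the group, apply this theorem to one vertex from each cell that it meets. Since any two cells are complete or anticomplete, the set is not coherent. □

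**Proposition 1.** *If $H$ has a parity labeling with at most $2^j$ labels, where $j\ge0$ is an integer, then a simple grid with at least $|V(H)|/(38e(j+2))$ vertices can be found in polynomial time.*

**Proof.** We begin with ball growing, as in [1]. Let $r$ be a most frequent label in the remaining graph, and let $B_i$ be the set of its vertices within distance $i$ of a vertex with label $r$. Since $B_0$ contains at least a $2^{-j}$ fraction of the remaining vertices, some $i\le j$ satisfies $|B_{i+1}|\le2|B_i|$. Declare $B_i$ a *cluster*, delete $B_{i+1}$, and repeat. The clusters are pairwise anticomplete and contain at least half of the vertices. It therefore suffices to find, in each cluster $K$, a simple grid with at least $|K|/(19e(j+2))$ vertices.

Work in $H[K]$, and let $r$ be the label that defined $K$. For each $u$, fix a shortest path $P_u$ from $u$ to a vertex with label $r$, and let $d(u)\le j$ be its length. Call $u$ *exposed* if it has a neighbor $v$ such that $\ell(u)$ does not occur on $P_v$. In that case put $P'_u=P_v$ for one such $v$. Otherwise put $P'_u=P_u$.

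Select each label independently with probability $1/(j+2)$. Say that $u$ *survives* if $\ell(u)$ is selected and no other label on $P'_u$ is selected. This happens with probability at least
$$\frac1{j+2}\Big(1-\frac1{j+2}\Big)^{j+1}\ge\frac1{e(j+2)}.$$
The method of conditional expectations finds a selection with at least $|K|/(e(j+2))$ survivors. We partition the survivors into at most 19 simple grids and keep the largest.

Suppose $u$ and $v$ are adjacent unexposed survivors with different labels. Since $u$ is not exposed, its label occurs on $P_v=P'_v$. This label is selected, so $v$ does not survive, a contradiction. Thus the unexposed survivors, grouped by label, form a simple grid.

If there is an exposed survivor, then $r$ is not selected. In the subgraph induced by the vertices with unselected labels, let $T_i$ be the set at distance $i$ from the vertices with label $r$. For an exposed survivor $u$, the path $P'_u$ lies in this subgraph. Hence there is a least $s(u)$ such that $u$ has a neighbor in $T_{s(u)}$, and
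$$d(u)-1\le s(u)\le d(u)+1.$$
Divide the exposed survivors into six classes according to $s(u)-d(u)$ and the parity of $d(u)$. Within a class, the groups with different values of $d$ are anticomplete. Each group has a common value $s$ of $s(u)$, so Lemma 3 applies to it with $T=T_0\cup\dots\cup T_s$. Merging over the groups gives at most three simple grids per class, and at most $1+6\cdot3=19$ in total. □

### 3.2. Graphs of small degree

**Theorem 1.** *Let $G$ have $n\ge1$ vertices and no odd hole, and suppose $|N[v]|\le D$ for every $v$. In polynomial time one can find an integer $j\ge0$ and a grid $\mathcal W$ such that*
$$|V(\mathcal W)|\ge\frac n{2^{12}(j+2)^3},$$
*and every bag $X$ satisfies $|X|\le2D$ and $\kappa(X)\le2^{-j}\kappa(V)$.*

**Proof.** Choose a root in each coherent component of $G$. Let $V_*$ consist of the closed neighborhoods of the roots and all the other components. A component that is not coherent is the union of two nonempty sets that are complete to each other, so it has at most $2D$ vertices. Thus every component of $G[V_*]$ has at most $2D$ vertices. If $|V_*|\ge n/2$, use these components as bags and take $j=0$. Assume from now on that $|V_*|<n/2$.

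Consider a coherent component with $h$ vertices, so that $h\le\kappa(V)$. Let $L_0,L_1,\dots$ be its breadth-first levels from the root. For each $i\ge2$, cover $L_i$ greedily by neighborhoods of vertices in $L_{i-1}$, always taking a vertex that covers the most new vertices. For $a\in L_{i-1}$, let $h\lambda_a$ be the number of vertices newly covered by $a$, which is zero if $a$ is never taken. Then $\sum_{a\in L_{i-1}}\lambda_a\le1$. For $v\in L_i$ put
$$\Lambda(v)=\sum_{a\in N(v)\cap L_{i-1}}\lambda_a\in[1/h,1].$$
Partition $V\setminus V_*$ into the sets $V_j=\{v:2^{-j-1}<\Lambda(v)\le2^{-j}\}$, $j\ge0$.

*Claim 1: $|N(a)\cap L_i\cap V_j|\le2^{-j}h$ for every $a\in L_{i-1}$.* Consider the first greedy step that covers a vertex $v$ of this set, and let $a'$ be taken at that step. The whole set was still uncovered, so its size is at most $h\lambda_{a'}\le h\Lambda(v)\le2^{-j}h$.

*Claim 2: one can find $A\subseteq L_{i-1}$ with $|A|\le2^j$ such that the set $B$ of vertices in $L_i\cap V_j$ with exactly one neighbor in $A$ has size at least $|L_i\cap V_j|/(2e)$.* We may assume $L_i\cap V_j\ne\emptyset$, so $m:=2^j\le h$. Make $m$ independent draws, each giving $a\in L_{i-1}$ with probability $\lambda_a$ and giving nothing with the remaining probability. A vertex $v\in L_i\cap V_j$ is adjacent to the outcome of exactly one draw with probability
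$$m\Lambda(v)(1-\Lambda(v))^{m-1}\ge\frac1{2e}.$$
Let $A$ be the set drawn, and derandomize by conditional expectations.

*Claim 3: labeling each vertex of $B$ by its neighbor in $A$ gives a parity labeling of $G[B]$.* The set $Z=L_0\cup\dots\cup L_{i-2}$ is connected and anticomplete to $B$, and every vertex of $A$ has a neighbor in it. For distinct $a,b\in A$, take a shortest path from $a$ to $b$ in $G[Z\cup\{a,b\}]$, and let $\pi(a,b)$ be the parity of its length. This path and any link with end labels $a,b$ form an induced cycle of length at least four. The cycle is even, which proves (P1). A link of length at least two with both end labels equal to $a$ forms such a cycle with $a$, which proves (P2).

Apply Proposition 1 to $G[B]$. The resulting grid has at least $|L_i\cap V_j|/(76e^2(j+2))$ vertices. Each bag lies in a neighborhood in $G$, so it has at most $D$ vertices. Each coherent subset of a bag has one label, so by Claim 1 it has at most $2^{-j}\kappa(V)$ vertices.

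Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, some $j$ satisfies $|V_j|\ge n/(2(j+1)(j+2))$. For this $j$, either the even levels or the odd levels contain at least half of $V_j$. These levels, taken over all coherent components, are pairwise anticomplete. Merging their grids gives at least $n/(304e^2(j+2)^3)$ vertices, and $304e^2<2^{12}$. □

## 4. A decomposition of perfect graphs

Theorem 1 is useful when a graph or its complement is very sparse. Rödl's theorem [17] finds such induced subgraphs, but we need their sparsity to be a large power of their relative size. We now show that the only obstruction is a pair of large sets that are complete to each other.

### 4.1. Graphs with no induced five-cycle

Using a forbidden five-cycle to force two sets to be complete is an idea from Chudnovsky, Scott, Seymour and Spirkl [10]. Trading size for sparsity is in the spirit of the iterative sparsification of Nguyen, Scott and Seymour [16]. A *non-neighbor* of a vertex always means a different vertex.

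**Proposition 2.** *Let $q\ge5$ be an integer, let $\sigma\le1/2$ be a power of $1/2$, and put $c=\sigma^{q^{10}}$. Let $G$ have $n\ge1/c$ vertices and no induced five-cycle, and let $U\subseteq V$ satisfy $|U|\ge\sigma n$. In polynomial time one can find either*

(i) *two sets of size at least $cn$ that are complete to each other, or*

(ii) *a number $\tau$ with $c^{1/q}\le\tau\le\sigma$ and a set $X\subseteq U$ with $|X|\ge\tau n/2$, such that $G[X]$ or its complement has maximum degree less than $\tau^qn$.*

**Proof.** We examine polynomially many pairs $(U',\tau)$ with $U'\subseteq U$, $c^{1/q}\le\tau\le\sigma$ and $|U'|\ge\tau n$. For each of them we may assume the following.

$(\ast)$ At least half of the vertices of $U'$ have at least $\tau^qn$ neighbors in $U'$, and at least half have at least $\tau^qn$ non-neighbors in $U'$.

Indeed, if either statement fails, the vertices that violate it give (ii).

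*Claim: let $\tau\in\{\sigma,\sigma^{q^5}\}$, let $U'\subseteq U$ have at least $\tau n$ vertices, and put $\alpha=\tau^{2q^2}$ and $\theta=\alpha^{2q}$. Unless (i) or (ii) is found, we find $v\in U'$ and sets $A\subseteq U'\cap N(v)$ and $B\subseteq U'\setminus N[v]$ such that $|A|\ge\alpha n$, $|B|\ge\tau^{q^5}n$, and each vertex of $B$ has at most $2\theta n$ non-neighbors in $A$.*

Apply $(\ast)$ to $(U',\tau)$. Then apply it with parameter $\tau^q$ to each neighborhood in $U'$ of size at least $\tau^qn$. This gives at least $\tau^{1+q+q^2}n^3/4\ge2\alpha n^3$ ordered induced paths $v,a,b$ in $U'$. Hence, for some $v$, at least $2\alpha n^2$ edges join $A_0=U'\cap N(v)$ to $B_0=U'\setminus N[v]$.

At least $\alpha n$ vertices of $B_0$ therefore have at least $\alpha n$ neighbors in $A_0$. Since $1/\theta$ is an integer, there is a set $B_1$ of at least $\alpha\theta n$ of them whose numbers of neighbors in $A_0$ differ by at most $\theta n$. Note that $(\alpha\theta)^q=\tau^{2q^3+4q^4}\ge\tau^{q^5}\ge c$. By $(\ast)$, some $b_0\in B_1$ has at least $\tau^{q^5}n$ neighbors in $B_1$. Put $B=N(b_0)\cap B_1$ and $A=N(b_0)\cap A_0$.

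For $b\in B$, let $C=A\setminus N(b)$ and $C'=(A_0\cap N(b))\setminus A$. If $p\in C$ and $p'\in C'$ were nonadjacent, then $v,p,b_0,b,p'$ would induce a five-cycle. So $C$ is complete to $C'$. Moreover $|C'|\ge|C|-\theta n$ and $\theta\ge c$. Thus either $|C|\le2\theta n$ or we have (i). This proves the claim.

Apply the claim to $U$ with $\tau=\sigma$. From now on, $v,A,B,\alpha,\theta$ refer to this application. Apply the claim again to $B$ with $\tau=\sigma^{q^5}$. This gives disjoint sets $A',B'\subseteq B$ with $|A'|\ge4cn$ and $|B'|\ge cn$, such that each vertex of $B'$ is adjacent to at least three quarters of $A'$.

Let $A^*$ be the set of vertices in $A$ that are adjacent to at least half of $A'$ and have at least $\alpha^qn$ non-neighbors in $A$. At most $2\theta n|A'|$ pairs in $A\times A'$ are nonadjacent, so at most $4\theta n$ vertices of $A$ fail the first condition. By $(\ast)$, at least $\alpha n/2$ satisfy the second. Hence $|A^*|\ge\alpha n/4\ge cn$.

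If $A^*$ is complete to $B'$, we have (i). Otherwise take nonadjacent $a\in A^*$ and $b\in B'$, and put
$$C=A'\cap N(a)\cap N(b),\qquad C'=(A\cap N(b))\setminus N[a].$$
Then $|C|\ge|A'|/4\ge cn$ and $|C'|\ge(\alpha^q-2\theta)n\ge cn$. If $p\in C$ and $p'\in C'$ were nonadjacent, then $v,a,p,b,p'$ would induce a five-cycle. So $C$ and $C'$ give (i). □

### 4.2. The decomposition theorem

Define $\varphi(X)=|X|\,\kappa(X)$. This quantity is monotone in $X$ and is at most $|X|^2$. For a nonempty grid or co-grid $\mathcal W$, let $\varphi(\mathcal W)$ be the largest value of $\varphi$ on a bag.

**Theorem 2.** *Let $k$ be a positive integer and put $c=2^{-7k(5k)^{10}}$. Given a perfect graph $G$ with $n$ vertices and at least one edge, one can find, in time polynomial in $n$ and $k$, either*

(i) *two sets of size at least $cn$ that are complete to each other, or*

(ii) *grids or co-grids $\mathcal W_1,\dots,\mathcal W_m$ whose vertex sets partition $V$, whose bags have at most $n/2$ vertices each, and which satisfy*
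$$\sum_{i=1}^m\varphi(\mathcal W_i)^{1/k}\le\frac1{16}\,\varphi(V)^{1/k}.\tag{2}$$

**Proof.** If $cn\le1$, the ends of an edge give (i). Otherwise put $q=5k$ and $\sigma=2^{-7k}$, so that $c=\sigma^{q^{10}}$. As long as the set $U$ of uncovered vertices has size at least $\sigma n$, apply Proposition 2 to it. Stop if its first outcome occurs.

In the second outcome we obtain $\tau$ and $X$ with $\tau^qn\ge cn>1$. In $G[X]$ or its complement, every closed neighborhood has size at most $2\tau^qn$. Neither graph has an odd hole. Theorem 1 therefore gives an integer $j$ and a grid or co-grid $\mathcal W$ inside $X$ with
$$|V(\mathcal W)|\ge\frac{\tau n}{2^{13}(j+2)^3},\qquad\varphi(\mathcal W)\le4\tau^q2^{-j}\varphi(V).$$
Its bags have size at most $4\tau^qn\le n/2$.

Since $2^{j/(3k)}\ge1+j/(5k)\ge(j+2)/(5k)$, we have $(j+2)^32^{-j/k}\le2^7k^3$. Also $\tau^4\le2^{-28k}\le2^{-27}k^{-3}$. Consequently
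$$\Big(\frac{\varphi(\mathcal W)}{\varphi(V)}\Big)^{1/k}\le4\tau^52^{-j/k}\le\frac{\tau}{2^{18}(j+2)^3}\le\frac{|V(\mathcal W)|}{32n}.$$
Add $\mathcal W$ to the partition and continue. The families obtained in this way contribute at most $\varphi(V)^{1/k}/32$ to the left side of (2).

At the end $|U|<\sigma n$. If $U$ is nonempty, make it a grid with one bag. It contributes at most $\sigma^{1/k}\varphi(V)^{1/k}\le\varphi(V)^{1/k}/32$. □

## 5. Approximation results

Let $G$ be perfect, let $0<\varepsilon\le1$, and put $k=\lceil2/\varepsilon\rceil$. Take $c$ from Theorem 2, so that $1/c=2^{O(\varepsilon^{-11})}$. Write $\rho(U)=\varphi(U)^{1/k}$ and $\rho(\mathcal W)=\varphi(\mathcal W)^{1/k}$. Then $\rho(V)\le n^\varepsilon$. Both results use the following tree, which does not depend on the objective.

**Procedure.** Start with the node $V$, and expand each node $U$ as follows.

1. If $U$ is stable, it is a leaf. Otherwise apply Theorem 2 to $G[U]$.
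2. If the theorem gives two sets $A,B$ that are complete to each other, the children of $U$ are $U\setminus A$ and $U\setminus B$.
3. If it gives $\mathcal W_1,\dots,\mathcal W_m$, form a list $\mathcal L_i$ of grids for each $i$. When $\mathcal W_i$ is a grid, it is the only member of $\mathcal L_i$. Otherwise $\mathcal L_i$ consists of the lines of the co-grid $\mathcal W_i$, each of which is a family of pairwise anticomplete bags. Create one child for each bag of each listed grid.

Branching as in Step 2 is familiar from clique–stable set separation [3].

**Lemma 4.** *Let $I$ be a stable subset of a node $U$. In Step 2, $I$ is contained in a child. In Step 3, each set $I\cap V(\mathcal W_i)$ is contained in the vertex set of a member of $\mathcal L_i$. The tree has at most $n^{1/c}$ nodes.*

**Proof.** In Step 2, $I$ cannot meet both $A$ and $B$. In a co-grid, the bags met by $I$ pairwise share a line. If two of them share a row, they have different columns, so every other one lies in that row. The same holds with rows and columns exchanged. Hence all these bags lie in one line.

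We show by induction that the subtree at a node of size $u$ has at most $u^{1/c}$ nodes. This is clear for a leaf, and every other node has $u\ge2$. In Step 2 the number of nodes is at most
$$1+2((1-c)u)^{1/c}\le1+(2/e)u^{1/c}\le u^{1/c}.$$
In Step 3 the children have total size at most $2u$, and each has size at most $u/2$. The number of nodes is then at most $1+2u(u/2)^{1/c-1}\le u^{1/c}$. □

### 5.1. A combinatorial algorithm

**Theorem 3.** *For $0<\varepsilon\le1$ there is a deterministic $n^\varepsilon$-approximation algorithm for maximizing a nonnegative monotone submodular function, given by a value oracle, over the stable sets of a perfect graph with $n$ vertices. It uses $O(n^C)$ operations and oracle calls, where $C=2^{O(\varepsilon^{-11})}$. In particular, for fixed $\varepsilon$, STABws on perfect graphs has a polynomial-time $n^\varepsilon$-approximation.*

**Proof.** We construct a $\rho(U)$-approximation for every node $U$, by induction. At a leaf, return $U$. In Step 2, call both children and return the better answer. This is correct by Lemma 4 and the monotonicity of $\rho$.

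In Step 3, apply Lemma 1 to every listed grid and return the best answer $J$. For a stable set $I\subseteq U$, Lemmas 1 and 4 give $f(I\cap V(\mathcal W_i))\le10\rho(\mathcal W_i)f(J)$ for each $i$. By subadditivity and (2),
$$f(I)\le\sum_if(I\cap V(\mathcal W_i))\le10f(J)\sum_i\rho(\mathcal W_i)\le\rho(U)f(J).$$

Every node is called exactly once. Its objective has the form $f_T$ for the original function $f$, so it is evaluated with two oracle calls. The work at each node is polynomial, and Lemma 4 bounds the number of nodes. □

The parameter $k$ may grow with $n$. Taking the largest $k$ with $1/c\le\log n$ gives the following.

**Corollary 1.** *On perfect graphs, the problem in Theorem 3 can be approximated within $n^{O((\log\log n)^{-1/11})}=n^{o(1)}$ using $n^{O(\log n)}$ operations and oracle calls.*

### 5.2. A linear relaxation

Yannakakis [22] gave an exact extended formulation of size $n^{O(\log n)}$ for $STAB(G)$ when $G$ is perfect. The example in Section 1 shows that adding the structure constraints to such a formulation leaves a gap of $\sqrt n$. The tree gives a smaller gap.

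**Theorem 4.** *Let $G$ be perfect and let $0<\varepsilon\le1$. There is a linear system with $O(n^C|\mathcal S|)$ variables and constraints, where $C=2^{O(\varepsilon^{-11})}$, whose projection $Q$ onto the $y$-variables satisfies*
$$\Pi(V)\subseteq Q\subseteq n^\varepsilon\,\Pi(V).$$
*The system does not depend on the weights, and for fixed $\varepsilon$ it can be constructed in polynomial time.*

**Proof.** For each node $U$ we define a polytope $Q(U)$, down-closed in $\mathbb R_+^{\mathcal S}$, such that
$$Q(U)\subseteq\Pi(U)\subseteq\rho(U)\,Q(U).\tag{3}$$
At a leaf, $\Pi(U)$ is a box, and we take $Q(U)=\Pi(U)$. In Step 2, take the convex hull of the polytopes of the two children. Then (3) follows from Lemma 4. In Step 3, use the polytopes of the children in (1) and put
$$Q(U)=\frac1{16}\operatorname{conv}\bigcup_i\bigcup_{\mathcal W\in\mathcal L_i}R(\mathcal W).$$
This polytope is down-closed, and Lemma 2 gives the first inclusion in (3).

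For the second inclusion, let $\eta(A)\in\{0,1\}^{\mathcal S}$ indicate the structures that meet a set $A$. It suffices to show that $\eta(I)\in\rho(U)Q(U)$ for every stable set $I\subseteq U$. Put $I_i=I\cap V(\mathcal W_i)$, and choose $\mathcal W\in\mathcal L_i$ with $I_i\subseteq V(\mathcal W)$. Set $z_X=1$ on the bags of $\mathcal W$ that meet $I_i$ and $z_X=0$ on the others, and set $y^X=\eta(I_i\cap X)/\rho(\mathcal W_i)$. By induction these choices satisfy (1) with $y=\eta(I_i)/\rho(\mathcal W_i)$. Hence $\eta(I_i)\in16\rho(\mathcal W_i)Q(U)$. Now $\eta(I)\le\sum_i\eta(I_i)$, so (2), convexity and down-closedness give $\eta(I)\in\rho(U)Q(U)$.

To count constraints, describe each cone $\{(y,z):z\ge0,\ y\in zQ(U)\}$ in terms of the cones of the children. System (1) is linear in those cones, and convex hulls of unions are written by Balas's construction [2]. Each node adds $O(n|\mathcal S|)$ variables and constraints. By Lemma 4, the polytope $Q=\lfloor n^\varepsilon\rfloor$-scaled version of $Q(V)$ would have the required size for any scaling factor; we take $Q=\rho^*Q(V)$ with $\rho^*=n^\varepsilon$, and (3) gives the two inclusions. The factor $\rho^*$ occurs in just one constraint. If rational coefficients are wanted, run the construction with $\varepsilon/2$ and use a rational factor between $n^{\varepsilon/2}$ and $n^\varepsilon$. □

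## 6. Concluding remarks

We have shown that STABws on perfect graphs can be approximated within any fixed positive power of $n$, both by a combinatorial algorithm and by a linear program of polynomial size. The degree of the polynomial is very large, so these results concern approximability and do not give a practical pricing routine.

A ratio growing with $n$ is unavoidable under a standard assumption. Halperin and Krauthgamer [14] proved that, for every fixed $\delta>0$, the group Steiner problem on instances of size $N$ has no polynomial-time $\log^{2-\delta}N$-approximation unless NP has quasi-polynomial Las Vegas algorithms. Chekuri and Pál [6] deduce hardness for covering groups by a walk of bounded length. After the lengths are scaled to polynomially bounded positive integers, such walks correspond to chains in a poset on the pairs (vertex, time). These chains are the stable sets of a cocomparability graph, which is perfect. Under the same assumption, STABws on perfect graphs therefore has no polynomial-time $\log^{1-\delta}n$-approximation.

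We do not know whether a polylogarithmic ratio is possible for all perfect graphs, even in quasi-polynomial time. Our recursion loses at least a constant factor at each grid, and avoiding this loss seems to require exact optimization over $STAB(G)$, which we never use. It would also be interesting to extend Theorem 3 to all graphs with no odd hole. The absence of odd holes in the complement is needed only when Theorem 1 is applied to a dense subgraph in the proof of Theorem 2.

## References

[1] B. Awerbuch, Complexity of network synchronization, J. ACM 32 (1985) 804–823.

[2] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] N. Bousquet, A. Lagoutte, S. Thomassé, Clique versus independent set, European J. Combin. 40 (2014) 73–92.

[4] M. Campêlo, V.A. Campos, R.C. Corrêa, D. Delle Donne, J. Marenco, M. Mydlarz, A polyhedral study of the maximum stable set problem with weights on vertex-subsets, Discrete Appl. Math. 210 (2016) 223–234.

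[5] A. Chakrabarti, S. Kale, Submodular maximization meets streaming: Matchings, matroids, and more, Math. Program. 154 (2015) 225–247.

[6] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, in: Proc. FOCS, 2005, pp. 245–253.

[7] C. Chekuri, K. Quanrud, Independent sets in elimination graphs with a submodular objective, arXiv:2307.02022, 2023.

[8] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen, Submodular maximization over bipartite perfect matchings and matroid intersection bases, arXiv:2609.21696, 2026.

[9] C. Chekuri, J. Vondrák, R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, SIAM J. Comput. 43 (2014) 1831–1879.

[10] M. Chudnovsky, A. Scott, P. Seymour, S. Spirkl, Erdős–Hajnal for graphs with no 5-hole, Proc. London Math. Soc. 126 (2023) 997–1014.

[11] J. Fox, A bipartite analogue of Dilworth's theorem, Order 23 (2006) 197–209.

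[12] M.X. Goemans, N.J.A. Harvey, S. Iwata, V. Mirrokni, Approximating submodular functions everywhere, in: Proc. SODA, 2009, pp. 535–544.

[13] M. Grötschel, L. Lovász, A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981) 169–197.

[14] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: Proc. STOC, 2003, pp. 585–594.

[15] P. Hansen, M. Labbé, D. Schindl, Set covering and packing formulations of graph coloring: Algorithms and first polyhedral results, Discrete Optim. 6 (2009) 135–147.

[16] T. Nguyen, A. Scott, P. Seymour, Induced subgraph density. IV. New graphs with the Erdős–Hajnal property, arXiv:2307.06455, 2023.

[17] V. Rödl, On universality of graphs with uniformly distributed edges, Discrete Math. 59 (1986) 125–134.

[18] A. Scott, P. Seymour, Induced subgraphs of graphs with large chromatic number. I. Odd holes, J. Combin. Theory Ser. B 121 (2016) 68–84.

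[19] A. Scott, P. Seymour, S. Spirkl, Pure pairs. V. Excluding some long subdivision, arXiv:2105.03956, 2021.

[20] D. Seinsche, On a property of the class of $n$-colorable graphs, J. Combin. Theory Ser. B 16 (1974) 191–193.

[21] I. Tomon, String graphs have the Erdős–Hajnal property, J. Eur. Math. Soc. 26 (2024) 275–287.

[22] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[23] An improved bounding function for odd-hole-free graphs, preprint, arXiv:2612.39184, 2026.
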